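# Short Proofs of Optimal Decisions in Rehearsal Learning under the CARE Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AUF (Avoiding Undesired Future) problem, one seeks the action most likely to place an outcome in a desired region. The main theorem of Du et al. (2025) states that, under their CARE condition, this probability has a product form and a convex negative logarithm. We prove the theorem at full strength with one change of variable, which writes the slope of each summand as an average of increasing functions. No Hessian inequality or theorem on log-concave measures is needed. We also give a short analysis of their projection-Newton algorithm. Its claimed quadratic rate is false as stated: we prove it for almost every choice of alteration bounds and give an instance where it fails.

## 1. Introduction

When a learned model forecasts a bad outcome, the next question is what to change (Zhou, 2022). A grower who is warned of a poor harvest, for example, may adjust heating and irrigation to give the yield the best chance of meeting a target. Rehearsal learning (Qin et al., 2023) models such decisions by structural equations.

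Du et al. (2025) showed that the best decision solves a convex problem when the target is a *canonical rectangle* (CARE). This is their main result, Theorem 3.6, on which their algorithms rest. Its difficulty lies in one fact: the Gaussian mass of a sliding interval is log-concave in the interval's position. The usual derivation quotes Prékopa's theorem, which contains this fact. Du et al. instead verify an inequality for the second derivative.

We work with the first derivative. The slope of the negative log-mass is the conditional mean on the interval, hence the average of the conditional quantiles. Every quantile moves right when the interval does.

The results are as follows.

1. We prove Theorem 3.6 of Du et al. in full from this observation (Thm. 3.1).
2. We give a short, self-contained proof that their algorithm converges, and does so quadratically under strict complementarity (Thm. 3.3).
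3. We show that strict complementarity holds for almost all bounds (Prop. 4.1). Their Theorem 3.8 claims the rate without this hypothesis, and we disprove that claim (Prop. 4.2).

## 2. Preliminaries and problem setup

In a linear structural rehearsal model, each variable is a linear function of its parents plus centered Gaussian noise. Directed edges are acyclic, and mutual influences enter through the noise covariance $\Sigma$. Fix the observation $x$ and the alteration $z\in\mathbb R^n$. Substituting the remaining equations in topological order expresses the outcome as

$$Y=Ax+Bz+C\varepsilon\in\mathbb R^d,\qquad \varepsilon\sim\mathcal N(0,\Sigma),$$

where $A,B,C$ depend only on the model parameters, whether true or estimated.

For a desired region $\mathcal S$, write $P(z)=\mathbb P(Y\in\mathcal S)$ and $\ell=-\log P$. The task is to attain

$$P^\star=\max_{z\in\mathcal Z}P(z),\qquad \mathcal Z=\prod_{i=1}^n[l_i,r_i],\quad l_i<r_i.$$

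The standard normal density and distribution function are $\phi$ and $\Phi$.

**Definition 2.1 (CARE condition; Du et al., 2025).** Let $C\Sigma C^{\mathsf T}=Q^{\mathsf T}DQ\succ0$ be an eigendecomposition, and put $W=D^{-1/2}Q$. The condition holds if

$$\mathcal S=\{y:My\le v\},\qquad M=\begin{pmatrix}W\\-W\end{pmatrix},\qquad v_i+v_{i+d}>0\quad(1\le i\le d).$$

This is the normalization fixed in their Remark 3.3. The last inequalities say that the rectangle has interior. Their theorem needs this too, since otherwise $P\equiv0$.

## 3. Our approach

This section states the two theorems and explains the arguments. Complete proofs are in Appx. B.

### 3.1. Convexity under the CARE condition

**Theorem 3.1 (Du et al., 2025, Theorem 3.6).** *Assume CARE. Let $k_j^{\mathsf T}$ be row $j$ of $MB$, and let $b_j$ be entry $j$ of $MAx-v$. Then:*

1. *For every $z\in\mathbb R^n$,*
$$P(z)=\prod_{i=1}^d\Big\{\Phi(-k_i^{\mathsf T}z-b_i)-\Phi(k_{i+d}^{\mathsf T}z+b_{i+d})\Big\}.$$
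2. *$P$ is positive and $\ell$ is convex on $\mathbb R^n$.*

Whitening the noise gives the product. Each factor then contributes to $\ell$ a function $h(t)=-\log\{\Phi(t+b)-\Phi(t+a)\}$, evaluated at a linear form in $z$. Convexity can be read from the identity

$$h'(t)=\int_0^1\Phi^{-1}\big((1-s)\Phi(t+a)+s\,\Phi(t+b)\big)\,ds,\tag{1}$$

because $\Phi$ and $\Phi^{-1}$ are increasing.

### 3.2. Convergence of projection-Newton

Algorithm 1 of Du et al. is the projected Newton method of Bertsekas (1982), recalled in Appx. A. It inverts the Hessian of $\ell$, which is singular everywhere if $B$ has a nonzero kernel. Full column rank of $B$ is therefore implicit in the algorithm. With full column rank, $\ell$ has a unique minimizer $z^\star$ on $\mathcal Z$ (Appx. B.2).

**Definition 3.2 (Strict complementarity).** The minimizer is strictly complementary if $\partial_i\ell(z^\star)\ne0$ whenever $z_i^\star\in\{l_i,r_i\}$.

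**Theorem 3.3.** *Assume CARE, and let $B$ have full column rank. From any starting point in $\mathcal Z$, the iterates $z^{(k)}$ satisfy the following.*

1. *$z^{(k)}\to z^\star$, and hence $P(z^{(k)})\to P^\star$.*
2. *If $z^\star$ is strictly complementary, there is a constant $K$ such that, for all large $k$,*
$$P^\star-P(z^{(k+1)})\le K\big(P^\star-P(z^{(k)})\big)^2.$$

For the first part, each step lowers $\ell$ by at least a constant times the cube of the optimality residual. For the second, one Taylor expansion shows that the full step is accepted near $z^\star$, and that step lands on the optimal face of the box.

## 4. The role of strict complementarity

The extra hypothesis in Thm. 3.3 excludes very few problems.

**Proposition 4.1.** *Fix $\ell$ as in Thm. 3.3. For Lebesgue-almost every choice of bounds $(l,r)$, the minimizer is strictly complementary.*

Du et al. assert in their Proposition C.1 that the hypothesis follows from minimality. It does not, and the rate can fail without it.

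**Proposition 4.2.** *For every choice of the algorithm's parameters, there are a CARE instance with $n=d=2$ and $B$ invertible, a starting point, and $\kappa>0$ such that*
$$P^\star-P(z^{(k)})\ge\kappa\,(9/16)^k\qquad\text{for all }k.$$
*In particular, convergence need not be superlinear.*

## 5. Discussion

The original proof of Thm. 3.1 computes a Hessian, splits its numerator using two auxiliary functions, and differentiates each in the interval's width. It then makes an affine shift that requires $k_i\ne0$. Eq. (1) replaces all these steps. Compared with the route through Prékopa's theorem, it removes the need to prove an integral inequality. It also gives the strict inequality $h''>0$, which Newton's method needs and log-concavity alone does not supply.

The convergence argument in Appendix C of Du et al. follows Bertsekas. It consists of a contradiction along subsequences, a second step-size bound near the solution, identification of the active constraints, and an appeal to unconstrained Newton theory. We keep Bertsekas's descent estimates and turn them into one direct inequality. The last three stages become a single computation for the full step.

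## 6. Related work

**Log-concavity.** Log-concavity of interval probabilities is classical. It follows from the theorem that marginals of log-concave functions are log-concave (Prékopa, 1973), or from closure under convolution; see Saumard & Wellner (2014). It underlies the likelihood concavity results of Pratt (1981) and Burridge (1981). Chen (2011, Lemma 2) argues by monotonicity of a logarithmic derivative when only one endpoint moves.

The ingredients of Eq. (1) are standard: the mean of a truncated normal, the quantile formula for a truncated law (Devroye, 1986), and the monotonicity of truncated means (see, e.g., Burdett, 1996). We claim none of them as new, and their combination may be folklore.

**Projected Newton methods.** The algorithm and its fast convergence under strict complementarity are due to Bertsekas (1982). Wu & Xie (2024) state an $O(\epsilon^{-3})$ complexity bound for it, which parallels our cubic decrease estimate. Smee & Roosta (2024) analyze inexact variants, obtaining local rates through active-set identification.

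**Rehearsal learning.** The model and the linear representation of $Y$ come from Qin et al. (2023). The CARE condition and the whitening step are from Du et al. (2025). Later work treats non-parametric models through a smoothed objective (Du et al., 2026).

## 7. Conclusion

Convexity under CARE follows from the fact that conditional quantiles move with the conditioning interval. The same identity supplies the curvature needed for a short analysis of projection-Newton. The method converges whenever $B$ has full column rank, and its rate is quadratic for almost all bounds, though not for all.

## A. Definitions

The projection-Newton iteration has parameters $\eta>0$, $\mu_1,\dots,\mu_n>0$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. Let $\Pi$ be coordinatewise clipping to $\mathcal Z$.

At $z\in\mathcal Z$, put $g=\nabla\ell(z)$ and $H=\nabla^2\ell(z)$. The distance from $z_i$ to its *downhill bound* is

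$$s_i=\begin{cases}z_i-l_i,&g_i>0,\\ r_i-z_i,&g_i<0,\\ \infty,&g_i=0.\end{cases}$$

The optimality residual is

$$w=\|z-\Pi(z-\operatorname{diag}(\mu)g)\|=\Big(\sum_i w_i^2\Big)^{1/2},\qquad w_i=\min\{s_i,\mu_i|g_i|\}.$$

Let $I=\{i:s_i\le\min\{\eta,w\}\}$, and let $F$ be its complement. Define

$$p_F=H_{FF}^{-1}g_F,\qquad p_i=g_i/H_{ii}\quad(i\in I),\qquad u=u(\alpha)=z-\Pi(z-\alpha p).$$

The next iterate is $z-u$, for the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$\ell(z)-\ell(z-u)\ge\sigma T,\qquad T=\alpha\,g_F^{\mathsf T}p_F+g_I^{\mathsf T}u_I.\tag{2}$$

Where the indices in Appendix C of Du et al. are misprinted, we follow Bertsekas. In particular, the first sum in their Eq. (11) should run over $F$. We omit the stopping test, since rates concern the infinite sequence.

## B. Proofs

### B.1. Proof of Theorem 3.1

**Lemma B.1.** *For $a<b$, let $\Delta(t)=\Phi(t+b)-\Phi(t+a)$ and $h=-\log\Delta$. Then $h''>0$ on $\mathbb R$.*

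*Proof.* Use $\phi'(y)=-y\phi(y)$, and then substitute $\Phi(y)=\Phi(t+a)+s\Delta(t)$:

$$h'(t)=\int_{t+a}^{t+b}y\,\frac{\phi(y)\,dy}{\Delta(t)}=\int_0^1\Phi^{-1}\big((1-s)\Phi(t+a)+s\,\Phi(t+b)\big)\,ds.$$

The last integrand is smooth in $(s,t)\in[0,1]\times\mathbb R$. Its $t$-derivative is positive, because $\Phi$ and $\Phi^{-1}$ have positive derivatives. ∎

*Proof of Theorem 3.1.* The vector $\nu=WC\varepsilon$ has identity covariance, so its coordinates are independent standard normals. Rows $i$ and $i+d$ of $MY\le v$ read

$$k_{i+d}^{\mathsf T}z+b_{i+d}\le\nu_i\le-k_i^{\mathsf T}z-b_i .$$

Independence gives the product formula.

Since $k_{i+d}=-k_i$, the $i$-th interval is the translate by $-k_i^{\mathsf T}z$ of $[b_{i+d},-b_i]$, whose length is $v_i+v_{i+d}>0$. Hence $P>0$, and

$$\ell(z)=\sum_{i=1}^d h_i(-k_i^{\mathsf T}z)\tag{3}$$

with each $h_i$ as in Lemma B.1. A sum of convex functions of linear forms is convex. ∎

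### B.2. Proof of Theorem 3.3

By Eq. (3), $H=\sum_{i\le d}h_i''(-k_i^{\mathsf T}z)\,k_ik_i^{\mathsf T}$. The rows $k_i^{\mathsf T}$ of $WB$ span $\mathbb R^n$, so $H\succ0$ everywhere. On the compact box $\mathcal Z$, its eigenvalues lie in some interval $[m,L]$ with $m>0$, as do those of its principal submatrices.

Thus $z^\star$ is unique. It is the only zero of the continuous function $w$, because $w=0$ is the first-order optimality condition. At $z^\star$ we have $u=0$, so the iteration stays there. Below, $c_1$ and $c_2$ are positive constants independent of $z$.

**Convergence.** Let $z\ne z^\star$ and $0<\alpha\le1$. Each $u_i$ lies between $0$ and $\alpha p_i$. We have

$$T\ge\frac m\alpha\|u\|^2,\qquad T\ge\sum_i|g_i|\min\Big\{s_i,\frac{\alpha|g_i|}{L}\Big\}\ge c_1\alpha w^2.\tag{4}$$

Indeed, $g_F^{\mathsf T}p_F$ is at least $m\|p_F\|^2$ and at least $\|g_F\|^2/L$. For $i\in I$, we have both $g_iu_i=H_{ii}p_iu_i\ge mu_i^2/\alpha$ and $g_iu_i=|g_i|\min\{s_i,\alpha|g_i|/H_{ii}\}$. The last inequality in Eq. (4) uses $s_i\ge w_i$ and $|g_i|\ge w_i/\mu_i$.

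Suppose that $\alpha\|p\|\le\min\{\eta,w\}$ and $\alpha\le m/L$. No coordinate in $F$ then reaches its downhill bound. Clipping such a coordinate cannot shorten a downhill move, so $g_iu_i\ge\alpha g_ip_i$ for $i\in F$. Hence $g^{\mathsf T}u\ge T$, and Eq. (4) gives

$$\ell(z)-\ell(z-u)\ge g^{\mathsf T}u-\tfrac L2\|u\|^2\ge\Big(1-\frac{L\alpha}{2m}\Big)T\ge\sigma T .$$

Since $\|p\|\le\|g\|/m$ and $w$ are bounded on $\mathcal Z$, both restrictions on $\alpha$ hold whenever $\alpha\le c_2w$. Backtracking therefore accepts some $\alpha\ge\beta c_2w$. By Eqs. (2) and (4),

$$\ell(z^{(k)})-\ell(z^{(k+1)})\ge\sigma\beta c_1c_2\,w(z^{(k)})^3 .$$

The left sides have a finite sum, so $w(z^{(k)})\to0$. Compactness gives $z^{(k)}\to z^\star$.

**Rate.** Assume strict complementarity, and let $e=z-z^\star$ be small. There are two kinds of coordinates.

- If $z_i^\star$ is a bound, then $|g_i|\ge\gamma$ for a fixed $\gamma>0$, and $z_i^\star$ is the downhill bound. Thus $s_i=|e_i|=w_i\le\min\{\eta,w\}$, so $i\in I$.
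- Otherwise, $s_i$ stays away from zero while $w\to0$, so $i\in F$. Here $\partial_i\ell(z^\star)=0$.

It follows that $p_F=O(\|e\|)$, whereas $|p_i|\ge\gamma/L>s_i$ on $I$. The full step $\alpha=1$ therefore has

$$u_F=p_F,\qquad u_I=e_I .$$

For this step,

$$T=g^{\mathsf T}u\ge u_F^{\mathsf T}H_{FF}u_F+\gamma\|u_I\|\ge u^{\mathsf T}Hu\ge m\|u\|^2 .$$

The middle inequality holds because the other blocks of $H$ contribute at most $3L\|u\|\|u_I\|$, and $u\to0$ as $e\to0$. Taylor's formula now gives

$$\ell(z)-\ell(z-u)=g^{\mathsf T}u-\tfrac12u^{\mathsf T}Hu+O(\|u\|^3)\ge\big(\tfrac12-O(\|u\|)\big)T .$$

Since $\sigma<\frac12$, the full step is accepted near $z^\star$. All sufficiently late iterates consequently have $e_I=0$.

At such an iterate, $g_F=H_{FF}e_F+O(\|e\|^2)$, so the next error is $e_F-p_F=O(\|e\|^2)$. Also $\nabla\ell(z^\star)^{\mathsf T}e=0$, which gives

$$\tfrac m2\|e\|^2\le\ell(z)-\ell(z^\star)\le\tfrac L2\|e\|^2 .$$

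Because $\ell$ is bounded on $\mathcal Z$, the gap $P^\star-P(z)$ also lies between two fixed positive multiples of $\|e\|^2$. The next gap is therefore $O(\|e\|^4)=O\big((P^\star-P(z))^2\big)$. ∎

### B.3. Proof of Proposition 4.1

Suppose that $z_i^\star\in\{l_i,r_i\}$ and $\partial_i\ell(z^\star)=0$. Then $z^\star$ also satisfies the optimality conditions with both bounds on coordinate $i$ removed. By strict convexity, it is the only minimizer of that relaxed problem, so the other bounds determine it.

Thus, once the other bounds are fixed, failure at coordinate $i$ forces $l_i$ or $r_i$ to equal one particular number. The set of bounds giving such a failure is measurable, since the unique minimizer depends continuously on the bounds. It is null by Fubini's theorem. Take the union over $i$. ∎

### B.4. Proof of Proposition 4.2

Let $h(t)=-\log\{\Phi(t+1)-\Phi(t-1)\}$. This function is even, and $h''>0$ by Lemma B.1. Choose $c>0$ with $\mu_1c^2h''(0)>1$, and take

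$$Y=c\begin{pmatrix}2&-1\\-1&2\end{pmatrix}z+\varepsilon,\qquad \mathcal S=[-1,1]^2,\qquad\mathcal Z=[0,1]^2,$$

with $\varepsilon$ standard normal in $\mathbb R^2$. CARE holds, and

$$\ell(z)=h(2cz_1-cz_2)+h(2cz_2-cz_1).$$

The minimizer is $z^\star=0$, where the gradient vanishes.

At $z=(t,t)$ with $t>0$, both coordinates have

$$g_i=c\,h'(ct)>0,\qquad H_{ii}=5c^2h''(ct),\qquad s_i=t.$$

For small $t$ we have $t\le\eta$ and $\mu_1g_1>t$. Thus $w\ge t$ and $I=\{1,2\}$, so

$$p_1=p_2=\frac{h'(ct)}{5c\,h''(ct)}=\Big(\frac15+o(1)\Big)t\qquad(t\downarrow0).$$

Choose $t_0\in(0,1)$ so that these statements hold, with $0<p_i\le t/4$, for all $t\in(0,t_0]$. Whichever $\alpha\in(0,1]$ is selected, the next iterate is $(t',t')$ with $3t/4\le t'<t$.

Starting from $(t_0,t_0)$, we obtain $z^{(k)}=(t_k,t_k)$ with $t_k\ge(3/4)^kt_0$. By strong convexity of $\ell$ on $\mathcal Z$, the gap $P^\star-P(t,t)$ is at least a positive multiple of $t^2$. This proves the bound. ∎

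**Remark B.2.** The example does not depend on the form of the acceptance test (2). It also survives if off-diagonal entries are deleted after inverting $H$, as line 8 of Algorithm 1 in Du et al. might suggest. In that case $p_i=(\frac59+o(1))t$, and convergence is again no faster than linear.
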